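# Hearing the Covariance: The Learning Curve of Interpolation Determines the Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of benign overfitting computes the risk from the covariance spectrum. We study the inverse problem. For complex Gaussian features with any trace-class covariance and any ridge penalty, zero included, the exact variance curve $V_1,V_2,\dots$ determines every eigenvalue and the penalty up to a common scale. The bias curve then determines the target up to symmetry. The reason is an exact transport structure: the sequence $(1+V_n)/n$ is one marginal of an entropic optimal transport problem whose potential is the characteristic polynomial of the covariance. In finite rank, this gives a convex program that recovers the spectrum and a necessary and sufficient test for a sequence to be a learning curve. For real Gaussian features, exact recovery fails, but a stable version holds over both fields. Two bounded learning curves merge on average near sample size $n$ if and only if an explicit Wasserstein distance between the spectra vanishes. The modulus of recovery is logarithmic, and this is sharp.

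## 1 Introduction

The covariance spectrum decides whether a Gaussian linear model can interpolate noise without harm. Bartlett et al. (2020) identified the relevant effective ranks, and deterministic equivalents now approximate the risk in great generality (Hastie et al., 2022; Cheng & Montanari, 2024; Misiakiewicz & Saeed, 2024; Cheng, 2026). Laitinen Imanov, Turhan and Jafarli (2026) asked how this approximation varies with the covariance. They proved that its variance functional is stable when the log-eigenvalues are transported at cost $o(n)$.

These results all pass from the spectrum to the risk. To identify the geometry of overfitting one also needs the converse, since very different spectra might overfit in the same way at every sample size. We therefore ask:

> *How much of the covariance can be recovered from the learning curve, and which curves can occur?*

Approximations are poorly suited to this question. Moving one eigenvalue by any amount changes the deterministic variance functional by at most $3/n$ (Laitinen Imanov et al., 2026). Recovering individual eigenvalues calls for the exact finite-sample risk.

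**Contributions.**

1. **Exact log-spectral representation (Theorem 1).** For complex Gaussian designs, add independent logistic noise to the log-eigenvalues. Then $(1+V_n)/n$ is the expected gap between the $n$-th and $(n+1)$-th largest values. The bias has a similar formula.
2. **The curve determines the problem (Theorem 2).** The variance and bias curves are a complete invariant, in finite or infinite dimension, with no condition on eigenvalue decay. This is our main result.
3. **Achievable curves (Theorem 3).** A finite sequence is a variance curve exactly when the solution of a convex program is a real-rooted polynomial. Every infinite sequence with $V_n\ge4n$ occurs.
4. **A two-sided geometry (Theorem 4).** For real and complex Gaussian designs, we find a transport distance that both controls the true variance curve and is controlled by it.
5. **Limits (Theorem 5).** Exact recovery is false over the reals, the logarithmic modulus is optimal, and the earlier localized transport condition is not necessary.

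## 2 Setting and background

The features $x_1,x_2,\dots$ are independent centered Gaussian vectors in a separable Hilbert space. The design is either *real* or *complex* (circularly symmetric). The covariance $\Sigma$ is trace-class. We discard its kernel, list its eigenvalues as $\lambda_1\ge\lambda_2\ge\dots>0$, and put $t_i=\log\lambda_i$.

Let $X$ have rows $x_1^*,\dots,x_n^*$. The labels are $y=X\theta^\star+\xi$, with independent centered noise of variance $\sigma^2$. Write $m_i=\lambda_i|\theta_i^\star|^2$ for the signal energies in the eigenbasis. For a penalty $\gamma\ge0$ that does not depend on $n$, let
$$K=K_n=XX^*+\gamma I,\qquad \hat\theta=X^*K^{-1}y .$$
The case $\gamma=0$ is minimum-norm interpolation. Define
$$\Pi(s)=e^{\gamma s}\prod_i(1+\lambda_is)=\sum_{n\ge0}e_ns^n,\qquad \frac{\Pi(s)}{1+\lambda_is}=\sum_{n\ge0}e_n^{(i)}s^n. \tag{1}$$
Let $p\ge1$ be the degree of $\Pi$. It is the rank of $\Sigma$ if $\gamma=0$, and it is infinite otherwise. The matrix $K_n$ is almost surely invertible for $n\le p$, and
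$$\mathbb E\|\hat\theta-\theta^\star\|_\Sigma^2=B_n+\sigma^2V_n,\qquad V_n=\mathbb E\operatorname{tr}(K^{-2}X\Sigma X^*).$$
We call $(V_n)_{1\le n\le p}$ the *variance curve* and $(B_n)_{0\le n<p}$ the *bias curve*, with $B_0=\sum_im_i$. Both are unchanged by unitary changes of coordinates and by the rescaling
$$(\Sigma,\gamma,\theta^\star)\mapsto(a\Sigma,\,a\gamma,\,\theta^\star/\sqrt a),\qquad a>0. \tag{2}$$

**The deterministic equivalent.** For $\gamma=0$ and $n<p$, let $\kappa_n$ solve $\sum_i\lambda_i/(\lambda_i+\kappa_n)=n$. The numbers $b_i=\lambda_i/(\lambda_i+\kappa_n)$ define a probability measure on $[0,1]$,
$$\rho_n=\frac1n\sum_ib_i\,\delta_{b_i}. \tag{3}$$
This is the interpolation measure of Laitinen Imanov et al. in a different coordinate. Its mean is their variance functional $v$, and the deterministic equivalent of $V_n$ is $v/(1-v)$. Our theorems concern the true expected risk, and no approximation theorem is assumed.

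## 3 The exact log-spectral picture

Let $L_i$ be independent standard logistic variables. Take the points $t_i+L_i$, together with an independent Poisson process of intensity $\gamma e^{-u}\,du$, and order them as $T_1>T_2>\cdots$. The number $N$ of points above level $u$ has law
$$P_u(n)=\frac{e_ne^{-nu}}{\Pi(e^{-u})}. \tag{4}$$
Put $\tau_n=\mathbb ET_n$.

**Theorem 1 (Exact learning curves).** *For a complex design and $1\le n<p$,*
$$\frac{1+V_n}{n}=\int_{\mathbb R}P_u(n)\,du=\tau_n-\tau_{n+1}, \tag{5}$$
$$\frac{B_n}{n}=\sum_im_i\,e_n^{(i)}\int_0^\infty\frac{s^{n-1}\,ds}{(1+\lambda_is)\,\Pi(s)}. \tag{6}$$
*These quantities are finite. If $p<\infty$, then $V_p=\infty$.*

For $\Sigma=I_p$ and $\gamma=0$, this gives the familiar $V_n=n/(p-n)$ and $B_n=(1-n/p)B_0$. The proof starts from a distributional identity of Gao, Smith and Clark (1998) and differentiates it along a Möbius flow of the eigenvalues.

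**Reading the theorem.** Consider the measure $P_u(n)\,du$ on pairs $(n,u)$. Its density is $e^{-nu}$ times a function of $n$ times a function of $u$. This is the form of a solution to the Schrödinger system of entropic optimal transport with cost $nu$. Its $u$-marginal is Lebesgue measure. By (5), its $n$-marginal is the learning curve.

**Corollary 1.** *Consider complex designs.*

*(a) If $\gamma=\gamma'=0$ and $\Sigma,\Sigma'$ have the same finite rank, then $\|\tau-\tau'\|_q\le\|t-t'\|_q$ for all $q\in[1,\infty]$.*

*(b) If $\gamma>0$, then*
$$\sum_{n\ge1}\frac{V_n}{n}=\mathbb E\log\Big(1+\frac{\|x_1\|^2}{\gamma}\Big).$$

Part (a) says that passing from the log-spectrum to the integrated curve contracts every Wasserstein distance. Part (b) is a conservation law. Its right side depends only on the norm of one feature vector, and it fixes the total noise fitting across all sample sizes on a logarithmic scale.

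## 4 The inverse problem

**Theorem 2 (The learning curve determines the problem).** *Consider two problems $(\Sigma,\gamma,\theta^\star)$ and $(\Sigma',\gamma',\theta'^\star)$ with complex designs, of any finite or infinite dimensions.*

*(a) If their variance curves agree, then there is an $a>0$ such that $\gamma'=a\gamma$ and $\lambda_i'=a\lambda_i$ for all $i$.*

*(b) If their bias curves also agree, then the two problems differ only by the rescaling (2) and a unitary change of coordinates.*

The usual uniqueness theory of entropic transport does not apply, because both marginals have infinite mass. We instead show that the difference of two solutions gives a bounded null vector of a positive semidefinite Markov kernel on sample sizes. Newton's inequalities confine the jumps of this kernel near $n$ to scale $\sqrt n$. Since $\sum1/n$ diverges, a logarithmic cutoff then forces the null vector to vanish.

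**Theorem 3 (Recovery and achievable curves).** *Consider complex designs.*

*(a) Let $2\le p<\infty$ and let $V_1,\dots,V_{p-1}$ be any nonnegative numbers. The function*
$$\mathcal F(a)=\int_{\mathbb R}\log\Big(1+\frac{\sum_{n=1}^{p-1}e^{a_n-nu}}{1+e^{-pu}}\Big)du-\sum_{n=1}^{p-1}\frac{1+V_n}{n}\,a_n$$
*is strictly convex on $\mathbb R^{p-1}$ and has a unique minimizer $a$. The numbers $V_n$ form the variance curve of a ridgeless problem of rank $p$ if and only if*
$$1+\sum_{n=1}^{p-1}e^{a_n}s^n+s^p$$
*has only real roots. The roots are then $-1/\lambda_i$, with $\Sigma$ scaled to determinant one.*

*(b) An infinite real sequence is a variance curve if and only if it is a pointwise limit of the achievable curves in (a), with ranks tending to infinity. Along any such approximation, the trace-normalized eigenvalues converge to $\lambda_i/(\gamma+\operatorname{tr}\Sigma)$.*

*(c) Every real sequence with $V_n\ge4n$ for all $n\ge1$ is the variance curve of a ridgeless trace-class problem.*

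Part (c) shows that no value of the curve can be omitted from Theorem 2(a).

## 5 Stable recovery for real and complex designs

We now take $\gamma=0$ and observe two curves on a single window of sample sizes. Define
$$\Delta_n=\max_{n<k\le2n}\Big|\sum_{j=n}^{k-1}\frac{V_j-V_j'}{j}\Big|,\qquad d_n=W_1(\rho_n,\rho_n'),\qquad \eta_n=\sqrt{\frac{\log n}{n}},$$
where $W_1$ is the Wasserstein distance on $[0,1]$. Note that $\Delta_n\le\max_{n\le j<2n}|V_j-V_j'|$.

**Theorem 4 (Two-sided transport stability).** *Let the designs be real or complex, let $4$ divide $n$, and let both ranks exceed $4n$. Suppose that $V_k,V_k'\le M$ for $n/4\le k\le4n$. Then, with $C$ depending only on $M$,*
$$\Delta_n\le C(d_n+\eta_n),\qquad d_n\le\frac{C}{\log\big(2+(\Delta_n+\eta_n)^{-1}\big)}.$$
*In particular, along any sequence of such pairs with $M$ fixed and $n\to\infty$, we have $\Delta_n\to0$ if and only if $d_n\to0$.*

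The boundedness hypothesis concerns only the observed curves. The dimension, condition number and eigenvalue decay are otherwise unrestricted.

## 6 The limits of recovery

Let $N_\Sigma(t)$ count the eigenvalues above $e^t$. The localized discrepancy of Laitinen Imanov et al. is
$$\Psi_c=\int|N_\Sigma(t)-N_{\Sigma'}(t+c)|\,\psi(t-\log\kappa_n)\,dt,$$
where the kernel $\psi$ is at least twice the logistic density.

**Theorem 5 (Lower bounds).**

*(a) Exact recovery fails over the reals. For every finite $p\ge3$, there are two non-proportional spectra of rank $p$ for which real minimum-norm least squares has the same expected variance at every sample size.*

*(b) The logarithm in Theorem 4 is necessary. There are absolute constants $c,C>0$ such that, for large $n$ and every integer $2\le J\le\log n$, some pair satisfies the hypotheses with $M=3$ and has $d_n\ge c/J$ and $\Delta_n\le C(e^{-cJ}+\eta_n)$.*

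*(c) The condition $\inf_c\Psi_c=o(n)$ is not necessary for curves to merge. For $\Sigma=I_{n^2}$ and $\Sigma'=I_{n^3}$, we have $d_n\le1/n$ and $\Delta_n=O(1/n)$, while $\Psi_c\ge2n$ for every $c$.*

## 7 Related work

**Risk formulas.** Exact finite-sample risks are known for isotropic Gaussian features (Belkin et al., 2020) and for a determinantal surrogate of the design (Dereziński et al., 2020). Atanasov et al. (2024) express asymptotic learning curves through the $S$-transform, which gives a limiting counterpart of (5). The log-spectral viewpoint and the interpolation measure come from Laitinen Imanov et al. (2026).

**Complex Gaussian matrices.** Identity (8) below is due to Gao et al. (1998), in the setting of antenna arrays. We include a short proof. The expected log-determinant increments in our proofs are, up to a factor two, Lyapunov exponents of Gaussian matrix products (Newman, 1986; Forrester, 2013). Ranking after logistic perturbation is the Pareto sampling scheme of Rosén (1997).

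**Inverse problems.** To our knowledge, identifiability of a spectrum from its exact learning curve is new. The closest uniqueness theorem we know is the solution of the Rényi–Vincze problem by Miles and Williamson (1986). It characterizes $\Pi(s)=e^s$ by the conditions $e_n\int_0^\infty s^n/\Pi(s)\,ds=1$. That theorem treats one sequence of marginals and needs no assumption on zeros. Ours treats all functions of the form (1), with reference measure $ds/s$.

The convex program in Theorem 3(a) is a version of matrix scaling (Sinkhorn, 1967), and the logarithmic cutoff is a standard device for Liouville theorems. Kong and Valiant (2017) recover spectra from raw samples. We use their passage from moments to Wasserstein distance and a variant of their Chebyshev example. The preprint arXiv:2612.50236 studies the instability of continuing a population ridge curve in its penalty.

## 8 Discussion and limitations

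For complex Gaussian features, the learning curves lose no information about the regression problem. At finite precision, over either field, a bounded window of the variance curve reveals the measure $\rho_n$, with logarithmic resolution.

**Limitations.**

1. Exact identifiability is proved for complex designs. For real ridgeless designs it is false in finite rank, and we do not settle the infinite-rank case.
2. Theorem 3 characterizes achievable curves through a convex program, rather than through closed-form inequalities.
3. All results concern expected risk under Gaussian designs.

## Appendix A. Proofs

### A.1 Admissible sequences

Call a sequence $(\ell_n)_{1\le n\le p}$ *admissible* if $\ell_n+\log n$ is nonincreasing. It defines $e_0=1$ and $e_n=\exp(\ell_1+\dots+\ell_n)$, with $e_n=0$ for $n>p$. Admissibility means that $n!\,e_n$ is log-concave. It implies $e_n\le e^{n\ell_1}/n!$, so $\Pi(s)=\sum e_ns^n$ is entire and (4) defines a law $P_u$. Admissible sequences of a given length form a convex set.

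The *finite approximations* of a problem keep its $m$ largest eigenvalues and replace $\gamma$ by $m$ further eigenvalues equal to $\gamma/m$. As $m\to\infty$, their functions $\Pi$ converge locally uniformly, and their matrices $K_n$ converge in law. Newton's inequalities for the finite approximations show that $\ell_n=\log(e_n/e_{n-1})$ is admissible for every problem.

**Lemma 1.** *For an admissible sequence,*
$$P_u(N\ge n)\le e^{\ell_n-u},\qquad P_u(N<n)\le e^{u-\ell_n}. \tag{7}$$
*The quantity*
$$\tau_n(\ell)=\int_{\mathbb R}\big(P_u(N\ge n)-\mathbf 1\{u<0\}\big)\,du$$
*satisfies $|\tau_n-\ell_n|\le1$ and $\tau_n-\tau_{n+1}=\int P_u(n)\,du$. It is continuous under coordinatewise convergence of admissible sequences. For a regression problem it equals $\mathbb ET_n$.*

*Proof.* We have $P_u(j)=e^{\ell_j-u}P_u(j-1)$, and $\ell_j$ is decreasing. Summing over $j\ge n$ and over $j\le n$ gives (7). Therefore both integrals in
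$$\tau_n-\ell_n=\int_{\ell_n}^\infty P_u(N\ge n)\,du-\int_{-\infty}^{\ell_n}P_u(N<n)\,du$$
lie in $[0,1]$. Continuity follows by dominated convergence, using $e_j\le e^{j\ell_1}/j!$ and (7). The other claims follow from the definition and from $\mathbb P(T_n>u)=P_u(N\ge n)$. ∎

### A.2 Proof of Theorem 1

Write $K=\gamma I+\sum_i\lambda_iz_iz_i^*$, with independent standard complex Gaussian vectors $z_i\in\mathbb C^n$. Let $\zeta$ be another such vector, and set
$$S=\zeta^*K^{-1}\zeta,\qquad Y=\sum_i\lambda_i^2|z_i^*K^{-1}\zeta|^2.$$
Then $V_n=\mathbb EY$.

*Step 1: the law of $S$.* We claim that $-\log S$ has the law of $T_n$. Equivalently,
$$\mathbb P(S>s)=\frac{\sum_{k<n}e_ks^k}{\Pi(s)}. \tag{8}$$
By finite approximation, assume that $\gamma=0$ and $p<\infty$. Given $K$, the vector $K^{-1/2}\zeta$ has density $\pi^{-n}\det K\,e^{-\alpha^*K\alpha}$. The law of $K$ is unitarily invariant, so $S$ has density
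$$\frac{s^{n-1}}{(n-1)!}\,\mathbb E\big[\det K\,e^{-sK_{11}}\big].$$
The weight $e^{-sK_{11}}$ has mean $1/\Pi(s)$. Tilting by it keeps all entries independent and changes the variance of the first entry of $z_i$ to $(1+\lambda_is)^{-1}$. By Cauchy–Binet, the density of $-\log S$ at $u=-\log s$ is therefore
$$\sum_{|I|=n}\frac{\prod_{j\in I}\lambda_js}{\Pi(s)}\sum_{i\in I}\frac1{1+\lambda_is}.$$
The variable $t_i+L_i$ exceeds $u$ with probability $\lambda_is/(1+\lambda_is)$, and its density there is $\lambda_is/(1+\lambda_is)^2$. So the $(I,i)$ term is the density of the event that $I$ indexes the top $n$ points and that the lowest of them is point $i$, located at $u$. This proves (8).

*Step 2: a weighted identity.* For every measurable $\phi\ge0$,
$$\mathbb E\big[(1+Y)\phi(S)\big]=n\,e_n\int_0^\infty\phi(s)\frac{s^{n-1}}{\Pi(s)}\,ds. \tag{9}$$
It suffices to treat continuous $\phi$ with compact support in $(0,\infty)$. Replace $\lambda_i$ by $\lambda_i(\epsilon)=\lambda_i/(1-\epsilon\lambda_i)$, keeping $\gamma$ fixed. Then $\Pi(s)$ becomes $\Pi(s-\epsilon)/\Pi(-\epsilon)$, so (8) gives
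$$G(\epsilon,s):=\mathbb P(S_\epsilon>s)=\frac1{\Pi(s-\epsilon)}\sum_{k<n}\frac{(\partial^k\Pi)(-\epsilon)}{k!}s^k.$$
The operator $\partial_\epsilon+\partial_s$ annihilates the denominator and makes the sum telescope:
$$(\partial_\epsilon+\partial_s)G(0,s)=-\frac{n\,e_ns^{n-1}}{\Pi(s)}.$$
Also $\partial_\epsilon S_\epsilon=-Y_\epsilon$, and $0\le Y_\epsilon\le\lambda_1(\epsilon)S_\epsilon$. Hence $\phi(S_\epsilon)Y_\epsilon$ is bounded for small $\epsilon$, and we may differentiate the identity $\mathbb E\int_0^{S_\epsilon}\phi=\int\phi(s)G(\epsilon,s)\,ds$. This gives $-\mathbb E[Y\phi(S)]=\int\phi\,\partial_\epsilon G$. Since $-\mathbb E\phi(S)=\int\phi\,\partial_sG$, adding the two proves (9).

Taking $\phi=1$ and using Lemma 1 proves (5). For $n=p<\infty$ the integral diverges.

*Step 3: the bias.* The symmetries $z_i\mapsto-z_i$ show that $B_n$ is a diagonal quadratic form in $\theta^\star$. It is therefore enough to treat the labels $y=z_i$. Let $S^{(i)},Y^{(i)}$ be the variables above for the problem with feature $i$ deleted and with $\zeta=z_i$. By Sherman–Morrison, the excess risk is
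$$(1-\lambda_iz_i^*K^{-1}z_i)^2+\sum_{j\ne i}\lambda_j^2|z_j^*K^{-1}z_i|^2=\frac{1+Y^{(i)}}{(1+\lambda_iS^{(i)})^2}.$$
Apply (9) to the reduced problem with $\phi(s)=(1+\lambda_is)^{-2}$. This gives (6), and $e_n^{(i)}\le e_n$ shows that $B_n\le(1+V_n)B_0$. ∎

### A.3 Proof of Corollary 1

For (a), use the same logistic variables for both spectra. Sorting contracts every $\ell^q$ norm, and so does taking expectations.

For (b), put $q_n=\det K_n/\det K_{n-1}=1/(K_n^{-1})_{nn}$. By unitary invariance, $S$ has the law of $\|\zeta\|^2/q_n$. The mean of $\log\|\zeta\|^2$ increases by $1/n$ from dimension $n$ to $n+1$. Hence (5) and (8) give, for every $\gamma\ge0$ and $n<p$,
$$\frac{V_n}{n}=\mathbb E\log q_n-\mathbb E\log q_{n+1}. \tag{10}$$
Now let $\gamma>0$. We have $q_1=\gamma+\|x_1\|^2$ and $q_n\ge\gamma$. Moreover,
$$\mathbb Eq_{n+1}-\gamma=\sum_i\lambda_i\,\mathbb E\frac1{1+\lambda_iS^{(i)}}\longrightarrow0,$$
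because each $S^{(i)}$ tends to infinity in probability by (8). Summing (10) proves (b). ∎

### A.4 Proof of Theorem 2(a)

The curve determines $p$, which is the first index with $V_n=\infty$, or infinity if there is none. Rescale the second problem so that $\tau_1'=\tau_1$. By (5), $\tau_n'=\tau_n$ for all $n$. Lemma 1 then shows that $\delta=\ell'-\ell$ satisfies $|\delta_n|\le2$. We prove that $\delta=0$.

*Step 1: a Markov kernel annihilating $\delta$.* For $r\in[0,1]$, let $P_u^r$ be the law defined by the admissible sequence $\ell+r\delta$. Set
$$Q_{nk}=\int_0^1\!\!\int_{\mathbb R}\operatorname{Cov}_{P_u^r}\big(\mathbf 1\{N\ge n\},\mathbf 1\{N\ge k\}\big)\,du\,dr.$$
For $n\le k$, the covariance equals $P_u^r(N<n)\,P_u^r(N\ge k)$. Thus $Q$ is symmetric with nonnegative entries. Summing the covariance over $k$ gives $-\partial_uP_u^r(N\ge n)$, so each row of $Q$ sums to one.

Differentiating in $r$ gives
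$$\partial_rP_u^r(N\ge n)=\sum_k\delta_k\operatorname{Cov}_{P_u^r}\big(\mathbf 1\{N\ge n\},\mathbf 1\{N\ge k\}\big).$$
Since $\delta$ is bounded, Fubini's theorem yields $Q\delta=\tau'-\tau=0$.

For any finitely supported $\chi$, we therefore have $\sum_{n,k}Q_{nk}\chi_n^2\delta_n\delta_k=0$. It follows that
$$\sum_{n,k}Q_{nk}\chi_n\chi_k\delta_n\delta_k=-\frac12\sum_{n,k}Q_{nk}(\chi_n-\chi_k)^2\delta_n\delta_k\le4\,\mathcal E(\chi),$$
where $\mathcal E(\chi)=\sum_{n<k}Q_{nk}(\chi_n-\chi_k)^2$.

The left side equals $\iint\operatorname{Var}_{P_u^r}\big(\sum_{k\le N}\chi_k\delta_k\big)\,du\,dr$. For any law $P$ and function $f$, we have $\operatorname{Var}f(N)\ge P(j)P(j-1)(f(j)-f(j-1))^2$. Hence, for every $j$,
$$\chi_j^2\delta_j^2\iint P_u^r(j)P_u^r(j-1)\,du\,dr\le4\,\mathcal E(\chi). \tag{11}$$
The double integral is positive and independent of $\chi$. If $p<\infty$, taking $\chi\equiv1$ gives $\delta=0$. Assume from now on that $p=\infty$.

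*Step 2: long jumps are rare.* For $n<k$, let $h=\lfloor(k-n)/4\rfloor$. We claim that
$$Q_{nk}\le e^{-h^2/k}\,Q_{n+h,\,k-h}. \tag{12}$$
For any admissible sequence and any $i<n$ and $j\ge k$, log-concavity of $m!\,e_m$ gives
$$\frac{P_u(i)P_u(j)}{P_u(i+h)P_u(j-h)}\le\frac{(i+h)!\,(j-h)!}{i!\,j!}\le\Big(\frac{n+h}{k}\Big)^h\le e^{-h^2/k}.$$
Summing over $i<n$ and $j\ge k$ gives
$$P_u(N<n)P_u(N\ge k)\le e^{-h^2/k}P_u(N<n+h)P_u(N\ge k-h).$$
Since $n+h\le k-h$, integration proves (12).

*Step 3: a logarithmic cutoff.* For $R\ge3$, take $\chi_n=(1-\log n/\log R)_+$. There are absolute constants $c,C>0$ such that, for all $n<k$,
$$(\chi_n-\chi_k)^2e^{-h^2/k}\le\frac{w(k)}{\log^2R},\qquad w(k)=C\Big(\frac{\mathbf 1\{k\le2R\}}{k}+e^{-ck}\Big).$$
To check this, use $|\chi_n-\chi_k|\le\log(k/n)/\log R$ and consider two cases.

- If $k\le2n$, the left side vanishes unless $k\le2R$. Also $\log(k/n)\le2(4h+3)/k$ and $(4h+3)^2e^{-h^2/k}\le Ck$.
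- If $k>2n$, then $h\ge k/8-1$, so $\log^2(k)\,e^{-h^2/k}\le Ce^{-ck}$.

The map $(n,k)\mapsto(n+h,k-h)$ is at most two-to-one. Indeed, it preserves $n+k$ and sends the difference $4h+m$, with $0\le m\le3$, to $2h+m$. The function $w$ is nonincreasing, and the columns of $Q$ sum to one. So (12) gives
$$\mathcal E(\chi)\le\frac2{\log^2R}\sum_{k\ge1}w(k)\le\frac{C'}{\log R}.$$
Letting $R\to\infty$ in (11) proves $\delta=0$.

The two problems now have the same function $\Pi$. Its zeros give the eigenvalues with multiplicity, and $\gamma=e_1-\sum_i\lambda_i$. ∎

### A.5 Proof of Theorem 2(b)

By (a), we may assume that $\Sigma=\Sigma'$ and $\gamma=\gamma'$. Let $\omega_i=m_i-m_i'$, so that $\sum_i|\omega_i|/\lambda_i<\infty$. With $s=e^{-u}$, define
$$g_j=\int P_u(j)\,du,\qquad D_j=\sum_i\omega_i\frac{e_j^{(i)}}{e_j},\qquad H(s)=\sum_i\frac{\omega_i}{1+\lambda_is}=\sum_jD_jP_u(j).$$
We have $D_0=B_0-B_0'=0$, and $D_p=0$ if $p<\infty$.

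First, $\sum_{1\le j<p}g_j|D_j|$ is finite. This follows from the summability of $|\omega_i|/\lambda_i$ and the bound
$$\sum_{1\le j<p}g_j\frac{e_j^{(i)}}{e_j}=\int_0^\infty\Big(\frac1{1+\lambda_is}-\frac1{\Pi(s)}\Big)\frac{ds}s\le\int_0^\infty\frac{\min(1,e_1s)}{1+\lambda_is}\frac{ds}s\le2+\log\frac{e_1}{\lambda_i}.$$

Let $\beta_n$ be the right side of (6) with $\omega_i$ in place of $m_i$. It vanishes for $1\le n<p$ by hypothesis. It also vanishes for $n=p<\infty$, since $e_p^{(i)}=0$. The identities
$$e_n^{(i)}=e_n-\lambda_ie_{n-1}^{(i)},\qquad \frac{\lambda_is}{1+\lambda_is}=1-\frac1{1+\lambda_is}$$
give, for $2\le n\le p$,
$$0=\beta_n-\beta_{n-1}=\int P_u(n)H(e^{-u})\,du-g_{n-1}D_{n-1}.$$
Taking absolute values and summing over $n$ yields
$$\sum_{1\le j<p}g_j|D_j|\le\sum_{1\le j<p}|D_j|\int P_u(j)P_u(N\ge2)\,du.$$
Each integral on the right is strictly less than $g_j$. The left side is finite, so every $D_j$ vanishes.

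Thus $H\equiv0$. Taking residues shows that the two targets have equal energy in each eigenspace. A unitary map commuting with $\Sigma$ therefore carries one to the other. ∎

### A.6 Proof of Theorem 3

*(a)* Define $P_u$ from the coefficients $e_0=e_p=1$ and $e_n=e^{a_n}$. Then
$$\partial_{a_n}\mathcal F=\int P_u(n)\,du-\frac{1+V_n}n.$$
The Hessian is the integrated covariance matrix of $(\mathbf 1\{N=n\})_{1\le n<p}$. It is positive definite because all the $P_u(n)$, including $P_u(0)$, are positive.

Let $\bar a=\max_na_n$. The integrand in $\mathcal F$ is at least $(\bar a-p|u|-\log2)_+$, so the integral is at least $(\bar a-\log2)_+^2/p$. The linear term grows when any coordinate becomes very negative. Hence $\mathcal F$ is coercive and has a unique critical point.

By (5), any covariance of determinant one with the prescribed curve supplies this critical point. Conversely, suppose the resulting polynomial has real roots. They are negative, so it has the form (1), and (5) shows that its curve is the prescribed one.

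*(b)* The curves of the finite approximations of a problem converge to its curve, by Lemma 1 and (5).

Conversely, suppose that curves of trace-one spectra $\lambda^{(m)}$ converge pointwise to a real sequence $V$. Pass to a subsequence along which every $\lambda_i^{(m)}$ converges to some $\lambda_i\ge0$, and put $\gamma=1-\sum_i\lambda_i$. Since $\sum_{i>I}(\lambda_i^{(m)})^2\le1/I$, the polynomials converge locally uniformly to $e^{\gamma s}\prod_i(1+\lambda_is)$. By Lemma 1,
$$\ell_n^{(m)}\ge-2-\sum_{j<n}\frac{1+V_j^{(m)}}j,$$
so every limiting coefficient is positive. Lemma 1 now shows that the limiting problem has curve $V$. By Theorem 2(a), this problem does not depend on the subsequence.

*(c)* Set $\tau_1^\circ=0$ and $\tau_{n+1}^\circ=\tau_n^\circ-(1+V_n)/n$. The box
$$\mathcal B=\prod_{n\ge1}[\tau_n^\circ-1,\tau_n^\circ+1]$$
is convex and compact in the product topology. Each $\ell\in\mathcal B$ has $\ell_n-\ell_{n+1}\ge2$ and is admissible. By Lemma 1, the map $\ell\mapsto\tau^\circ+\ell-\tau(\ell)$ is continuous from $\mathcal B$ to itself. The Schauder–Tychonoff theorem gives a fixed point, which satisfies $\tau(\ell)=\tau^\circ$.

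Hutchinson's theorem (1923) states that a power series with positive coefficients and $e_n^2\ge4e_{n-1}e_{n+1}$ for all $n\ge1$ has only real zeros. It applies because $2>\log4$. The coefficients decay like $e^{-n^2+O(n)}$ or faster, so $\Pi$ has order zero. Hadamard factorization gives (1) with $\gamma=0$, and (5) gives the prescribed curve. ∎

### A.7 The integrated curve tracks the threshold

In A.7 and A.8, constants depend only on $M$. We may assume that $n$ is large.

**Lemma 2.** *Under the hypotheses of Theorem 4, uniformly for $n\le k\le2n$,*
$$\log\frac{\kappa_n}{\kappa_k}=\sum_{j=n}^{k-1}\frac{1+V_j}j+O(\eta_n).$$

*Proof.* Put $A_k=\log e_k$ and $\hat A_k=\mathbb E\log\det K_k-\log k!$. Let $\hat\ell_k=\hat A_k-\hat A_{k-1}=\mathbb E\log q_k-\log k$, with $q_k$ as in A.3.

*Step 1: two samples at a time.* For a complex design, (10) gives $\hat\ell_k-\hat\ell_{k+1}=\log(1+1/k)+V_k/k$.

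For a real design, project $x_k$ and $x_{k+1}$ orthogonally to $x_1,\dots,x_{k-1}$. Let $\Sigma_*$ be their conditional covariance, and let $U$ be their $2\times2$ Gram matrix, with eigenvalues $\mu_1,\mu_2$. The prediction at $x_{k+1}$ gives weight $U_{12}/U_{11}$ to the $k$-th label. Therefore
$$\frac{V_k}k=\mathbb E\frac{U_{12}^2}{U_{11}^2},\qquad \mathbb E\log\frac{q_k}{q_{k+1}}=\mathbb E\log\frac{U_{11}^2}{\det U}.$$
The law of $U$ is rotation invariant. Averaging $U_{11}=\mu_1\cos^2\vartheta+\mu_2\sin^2\vartheta$ over $\vartheta$ gives
$$\langle U_{11}^{-1}\rangle=\frac1{\sqrt{\mu_1\mu_2}},\qquad \langle U_{11}^{-2}\rangle=\frac{\mu_1+\mu_2}{2(\mu_1\mu_2)^{3/2}},\qquad \langle\log U_{11}\rangle=2\log\frac{\sqrt{\mu_1}+\sqrt{\mu_2}}2.$$
Set $Z=(\mu_1+\mu_2)/(2\sqrt{\mu_1\mu_2})-1$. Using $U_{12}^2=U_{11}(\operatorname{tr}U-U_{11})-\det U$, we obtain
$$\frac{V_k}k=\mathbb EZ,\qquad \hat\ell_k-\hat\ell_{k+1}=\log(1+1/k)+2\,\mathbb E\log(1+Z/2). \tag{13}$$
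Over both fields, it follows that
$$0\le\hat\ell_k-\hat\ell_{k+1}\le\frac{1+V_k}k\le\frac Cn,\qquad n/4\le k\le4n. \tag{14}$$

*Step 2: comparison with $\ell_k$.* Since $\mathbb E\det K_k=k!\,e_k$, Jensen's inequality gives $\hat A_k\le A_k$. Let $\alpha=1/2$ in the real case and $\alpha=1$ in the complex case. Writing $(\det K_k)^{-\alpha}$ as a Gaussian integral and using polar coordinates gives
$$(k!\,e_k)^\alpha\,\mathbb E(\det K_k)^{-\alpha}=\frac{\alpha^{\alpha k}(k!)^\alpha}{\Gamma(\alpha k)}\int P_u(k)^\alpha\,du\le k\,(4+\ell_k-\ell_{k+1}).$$
Here the prefactor is at most $k$, by the duplication formula when $\alpha=1/2$, and the integral is bounded using (7). Jensen's inequality now gives
$$A_k-\hat A_k\le2\log\big(k(4+\ell_k-\ell_{k+1})\big).$$
On the other hand, $\ell_k-\ell_{k+1}\le\hat\ell_k-\hat\ell_{k+1}+2(A_k-\hat A_k)$. Together with (14), these inequalities imply
$$0\le A_k-\hat A_k\le C\log n,\qquad n/4\le k\le4n.$$

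Let $h=\lceil n\eta_n\rceil$. Concavity of $A$ gives $(A_{k+h}-A_k)/h\le\ell_k\le(A_k-A_{k-h})/h$. Replacing $A$ by $\hat A$ and using (14), we get
$$|\ell_k-\hat\ell_k|\le C\Big(\frac hn+\frac{\log n}h\Big)\le C\eta_n,\qquad n/2\le k\le3n. \tag{15}$$

Darroch's theorem (1964) states that an integer mean of a sum of independent Bernoulli variables is a mode. At $u=\log\kappa_k$, the law $P_u$ has mean $k$. Hence $\ell_{k+1}\le\log\kappa_k\le\ell_k$, and this extends to infinite rank by truncation. So $\log\kappa_k=\hat\ell_k+O(\eta_n)$ for $n\le k\le2n$. This proves the lemma for complex designs.

*Step 3: the real correction.* Since $0\le Z-2\log(1+Z/2)\le Z^2/4$, it remains by (13) to prove $\mathbb EZ^2\le C/n^2$ for $n\le k<2n$.

Let $r_j=\sum_{i>j}\lambda_i$. Counting the ways to remove one element from a subset of size $j$ gives
$$e_{j-1}r_{j-1}\le je_j,\qquad (j-m)e_j\le e_{j-1}r_m\quad(m<j).$$
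Thus $r_{n/2}\le ne^{\ell_{n/2}}$ and $r_{2n}\ge ne^{\ell_{3n}}$. By (14) and (15), $r_{n/2}\le Cr_{2n}$. Rescale so that $r_{n/2}=n$. Then $r_{2n}\ge cn$, and $\lambda_i\le4$ for $i\ge3n/4$.

By interlacing, each factor in $\det U=q_kq_{k+1}$, conditionally on the earlier samples, stochastically dominates $\sum_{i>2n}\lambda_i\zeta_i^2$ with independent standard normal $\zeta_i$. The Laplace transform of this sum is at most $(1+8s)^{-r_{2n}/8}$. Its fourth negative moment is therefore $O(n^{-4})$, and
$$\mathbb E(\det U)^{-4}\le Cn^{-8}.$$

Next, split the design formed by the first $k-1$ samples after feature $3n/4$. Let $G_1$ be the whitened first block and $X_2$ the second block. For a unit vector $\theta$ in the kernel of the design, the first block of $\Sigma^{1/2}\theta$ is $-G_1^+X_2\theta_2$. Hence
$$\|\Sigma_*\|\le4+\|G_1^+\|^2\|X_2\|^2.$$
The matrix $G_1$ is standard Gaussian, with $3n/4$ columns and at least $n-1$ rows. For large $n$, every fixed moment of $n\|G_1^+\|^2$ and of $\|X_2\|^2/n$ is therefore bounded (Halko et al., 2011, Propositions 10.1, 10.3 and 10.4). Since $\operatorname{tr}\Sigma_*^2\le n\|\Sigma_*\|^2+4n$, we obtain $\mathbb E(\operatorname{tr}\Sigma_*^2)^4\le Cn^4$.

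Finally, $(\mu_1-\mu_2)^2=(U_{11}-U_{22})^2+4U_{12}^2$. Given $\Sigma_*$, the variables $U_{11}-U_{22}$ and $U_{12}$ are centered Gaussian quadratic forms with variance $O(\operatorname{tr}\Sigma_*^2)$. Hypercontractivity gives $\mathbb E(\mu_1-\mu_2)^8\le Cn^4$. Since $Z\le(\mu_1-\mu_2)^2/(8\det U)$, Cauchy–Schwarz yields $\mathbb EZ^2\le C/n^2$. ∎

### A.8 Proof of Theorem 4

Rescale both spectra so that $\kappa_n=\kappa_n'=1$. Define
$$f(w)=\int\frac{1+w}{1+wb}\,\rho_n(db),\qquad w_k=\kappa_k^{-1}-1,$$
and define $\tilde f,\tilde w_k$ likewise for $\Sigma'$. The threshold equation says that $f(w_k)=\tilde f(\tilde w_k)=k/n$. By Lemma 2, $w_{2n},\tilde w_{2n}\le C_0$, and
$$\Delta_n=\max_{n\le k\le2n}\Big|\log\frac{1+w_k}{1+\tilde w_k}\Big|+O(\eta_n). \tag{16}$$
The function $f$ is concave, and its derivative is $\int(1-b)(1+wb)^{-2}\rho_n(db)\le1$. Since $f(w_{2n})-f(0)=1$, we have $w_{2n}\ge1$ and $f'(0)\ge1/C_0$. Also $f'(w)\ge f'(0)/(1+w)^2$. Thus $c\le f'\le1$ on $[0,C_0]$, and the same holds for $\tilde f$.

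It follows from (16) that
$$\Delta_n\le C\Big(\sup_{[0,C_0]}|f-\tilde f|+\eta_n\Big). \tag{17}$$
The integrand defining $f$ is uniformly Lipschitz in $b$, so the supremum is at most $Cd_n$. This proves the first inequality.

For the second, put $\epsilon=\Delta_n+\eta_n$. We may assume that $\epsilon$ is small, since $d_n\le1$. By (16),
$$|f(w_k)-\tilde f(w_k)|\le|w_k-\tilde w_k|\le C\epsilon.$$
The points $w_k$ have mesh $O(1/n)$, so $|f-\tilde f|\le C\epsilon$ on $[0,1]$.

Let $M_j=\int b^j\,d(\rho_n-\rho_n')$. The function
$$\frac{f(w)-\tilde f(w)}{1+w}=\sum_{j\ge0}(-w)^jM_j$$
is analytic and bounded by $4$ on $|w|\le3/4$. It is $O(\epsilon)$ on $[0,1/2]$. The two-constants theorem bounds it by $C\epsilon^c$ on $|w|\le1/4$, and Cauchy's estimate gives $|M_j|\le C4^j\epsilon^c$.

By Jackson's theorem, a 1-Lipschitz function on $[0,1]$ that vanishes at zero is within $C/J$ of a polynomial of degree $J$. That polynomial is bounded on $[0,1]$, so its coefficients are at most $C^J$. Kantorovich duality gives
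$$d_n\le C/J+C^J\epsilon^c.$$
Take $J$ to be a small multiple of $\log(1/\epsilon)$. ∎

### A.9 Proof of Theorem 5

For $\gamma=0$ and $k\le p<\infty$, write $X=G\Sigma^{1/2}$ with $G$ standard Gaussian. Then
$$\frac{\lambda_p}{\lambda_1}\operatorname{tr}(GG^*)^{-1}\le\operatorname{tr}(K^{-2}X\Sigma X^*)\le\frac{\lambda_1}{\lambda_p}\operatorname{tr}(GG^*)^{-1}. \tag{18}$$
The mean of $\operatorname{tr}(GG^*)^{-1}$ is $k/(p-k-1)$ in the real case and $k/(p-k)$ in the complex case. It is infinite when the denominator is not positive.

*(a)* By (18), $V_{p-1}=\infty$ for every spectrum. For $k\ge p$, the variance of least squares does not depend on $\Sigma$. The remaining values $V_1,\dots,V_{p-2}$ are continuous in $\Sigma$, by (18) and dominated convergence. Strictly ordered spectra of trace one form an open set of dimension $p-1$. By invariance of domain, this set has no continuous injection into $\mathbb R^{p-2}$.

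*(b)* Let $\rho_\pm$ be the images of $(1\pm\cos J\vartheta)\,d\vartheta/\pi$ on $[0,\pi]$ under $b=(3+\cos\vartheta)/32$. They are supported on $[1/16,1/8]$, and their moments agree up to order $J-1$. Moreover,
$$W_1(\rho_+,\rho_-)=\int_0^\pi\frac{2|\sin J\vartheta|}{\pi J}\,\frac{\sin\vartheta}{32}\,d\vartheta\ge\frac cJ.$$

Place points $b_i$ at the unit quantiles of $n\rho_\pm(db)/b$. Their sum is $n+O(1)$. Remove $O(1)$ of them to leave a deficit $D\in[1,C]$, and add $\lceil8D\rceil$ points equal to $D/\lceil8D\rceil$. The eigenvalues $\lambda_i=b_i/(1-b_i)$ then have $\kappa_n=1$ and $W_1(\rho_n,\rho_\pm)=O(1/n)$. Hence $d_n\ge c/J$.

Both spectra have rank at least $8n$ and condition number at most $15/7$. By (18), $V_k\le3$ for $k\le4n$. Uniformly for $w\in[0,C_0]$, the function $b\mapsto(1+w)/(1+wb)$ is within $Ce^{-cJ}$ of a polynomial of degree $J-1$ on $[1/16,1/8]$, namely its Taylor polynomial at the midpoint. So $|f-\tilde f|\le C(e^{-cJ}+1/n)$, and (17) gives the bound on $\Delta_n$.

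*(c)* The interpolation measures are $\delta_{1/n}$ and $\delta_{1/n^2}$. By (18), both curves are $O(1/n)$ on $[n,2n]$. For $t<0$ and any shift, the counting functions differ by at least $n^2$. Since $\kappa_n=n-1$, the logistic density centered at $\log\kappa_n$ gives mass $1/n$ to $t<0$. Therefore $\Psi_c\ge2n$. ∎
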